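# The Logarithmic Factor in Monte Carlo Approximation by Neural Networks

Claude

*Autonomous unpublished manuscript*

Let $f$ be a function on the unit ball of $\mathbf R^d$, $d\ge2$, obtained by integrating step neurons against a density bounded by one. Makovoz's random network with $n$ neurons approximates $f$ uniformly with error $O(n^{-1/2-1/(2d)}\sqrt{\log n})$, and networks attaining this rate without the logarithm are known to exist. We prove that the logarithm is necessary, in the worst case, for every Monte Carlo algorithm that learns about the density through $n$ linear functionals, even adaptively chosen ones. The least error that such algorithms can guarantee with probability $e^{-j}$, $1\le j\le n$, has exact order $n^{-1/2-1/(2d)}\sqrt{\log(en/j)}$. We also find the corresponding orders for ramp and truncated power activations.

## 1

Let $D$ be the unit ball of $\mathbf R^d$ and let $Q:=S^{d-1}\times[-1,1]$. We equip $Q$ with the product $\mu$ of the uniform probability measure $\mu_1$ on the sphere and Lebesgue measure. For an activation function $s$ and a bounded Borel function $c$ on $Q$, called the *density*, put

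$$Tc(x):=\int_Q c(v,b)\,s(v\cdot x+b)\,d\mu,\qquad x\in D. \tag{1}$$

Makovoz [8, Theorem 2] proved that if $s$ is the unit step function $\sigma$ and $|c|\le1$, then some network $g(x)=\sum_{i=1}^n a_i\sigma(v_i\cdot x+b_i)$ satisfies

$$\|Tc-g\|_\infty\le Cn^{-1/2-1/(2d)}\sqrt{\log n}. \tag{2}$$

He commented that his proof suggests a Monte Carlo algorithm, and also that the logarithm is probably unnecessary.

The second comment has been confirmed. Ma, Siegel, and Xu [7] removed the logarithm, building on Matoušek's work on discrepancy [11]. Siegel [13] obtained the uniform rate $n^{-1/2-(2k+1)/(2d)}$ for $s(t)=t_+^k$. These results hold for integrable densities and match the entropy lower bounds of Siegel and Xu [14] for that class. Their proofs, however, use complete knowledge of $c$. We show that the two comments cannot be realized together by an algorithm that uses $O(n)$ linear measurements of $c$, as Makovoz's does.

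An *algorithm with $n$ questions* draws a random seed $\omega$ and then receives the values $y_i=L_i(c)$ of $n$ linear functionals. Each $L_i$ may depend on $\omega,y_1,\dots,y_{i-1}$. Point values, integrals, and all other linear functionals are allowed. The output is any bounded function $\tilde g$ determined by $\omega$ and $y=(y_1,\dots,y_n)$; it need not be a network, and computation is free. We assume only that $L_i(c)$ is measurable in $(\omega,y_1,\dots,y_{i-1})$ for each fixed $c$, and that $\tilde g(x)$ is jointly measurable in $(\omega,y,x)$. Algorithms with vector inputs and outputs are defined in the same way.

Random objects carry a tilde. We write $|\xi|$ for the Euclidean norm, $\|A\|$ for the spectral norm of a matrix, and $\|\cdot\|_\infty$ for the maximum norm or the norm of $L_\infty(D)$. The letter $C$ stands for positive constants whose values may change.

Our first theorem is finite dimensional.

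**THEOREM 1.** *For every $\alpha\in(0,1)$ there is a $\kappa>0$ with the following property. Let $A=(A_{xi})$ be a real $M\times M$ matrix with*

$$\|A\|\le1,\qquad \sum_{x,i}A_{xi}^2\ge\alpha M,\qquad \max_{x,i}|A_{xi}|\le M^{-\alpha}, \tag{3}$$

*and let $n\le\kappa M$, $1\le j\le\kappa M$. For every algorithm with $n$ questions there is an input $\xi\in[-1,1]^M$ for which the output $\tilde a$ satisfies*

$$P\Big(\|A\xi-\tilde a\|_\infty\le\kappa\sqrt{\log(M/j)}\Big)<e^{-j}. \tag{4}$$

The last condition in (3) cannot be omitted: for the identity matrix the output $0$ has error at most one.

The second theorem concerns the activation functions

$$s(t)=s_{k,h}(t):=\int_0^1(t-h\tau)_+^k\,d\tau,\qquad k=0,1,\dots,\quad 0\le h\le1, \tag{5}$$

where $t_+^0:=\sigma(t)$. Thus $s_{0,0}=\sigma$, $s_{k,0}(t)=t_+^k$, and $s_{0,h}$ is the ramp of [8, Example 3]. Let $\mathcal E_n$ be the infimum of

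$$\sup_{|c|\le1}E\|Tc-\tilde g\|_\infty$$

over all algorithms with $n$ questions. Let $\mathcal E_{n,j}$ be the infimum of those $\varepsilon$ for which some such algorithm has $P(\|Tc-\tilde g\|_\infty\le\varepsilon)\ge e^{-j}$ whenever $|c|\le1$.

**THEOREM 2.** *Let $d\ge2$, $s=s_{k,h}$, and*

$$\rho_n:=n^{-1/2-(2k+1)/(2d)}\,(1+hn^{1/d})^{-1}.$$

*Then for all $n\ge1$ and $1\le j\le n$,*

$$\mathcal E_n\asymp\rho_n\sqrt{\log(en)},\qquad \mathcal E_{n,j}\asymp\rho_n\sqrt{\log(en/j)}, \tag{6}$$

*with constants depending only on $d$ and $k$.*

For $s=\sigma$, the first relation says that (2), logarithm included, is the optimal Monte Carlo rate. The second describes the whole passage from (2), at $j=1$, to the rate of [7], at $j=n$. The full logarithm remains even if we accept a probability of success as small as $\exp(-n^{0.99})$.

The new part of (6) is the lower estimate. The closest earlier work is that of Heinrich [3], who bounds Monte Carlo errors from below by averaging over Gaussian inputs. Applied to the matrix of Section 3, his method yields the logarithm for densities bounded in $L_p$, $p<\infty$. But a standard Gaussian vector must be divided by about $\sqrt{\log M}$ to fit into $[-1,1]^M$. Under Makovoz's hypothesis $|c|\le1$, this cancels exactly the factor in question. Kunsch's bound by Bernstein numbers [5] applies to the cube, but it does not detect this logarithm either. Doerr [1] obtained a logarithmic lower bound for one particular scheme, jittered sampling tested on boxes. He and Tian [2] give upper bounds for sampling (1) in $L_p$, $1<p<\infty$.

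We average over a smooth distribution on the cube and move the input in directions that leave all answers unchanged. These directions must have small coordinates, or the input would leave the cube. Lemma 1 finds them in every subspace of small proportional codimension. Theorem 1 is proved in Section 2, where we also apply it to trigonometric series. Theorem 2 is proved in Section 3.

## 2

Until the end of the proof of Theorem 1, $A$ satisfies (3) and constants depend only on $\alpha$.

The dual form of our first lemma is a statement about matrix rigidity. Trace estimates are familiar in that subject (see [4]); here we apply one to the sine of the perturbation. One cannot ask for $W$ below to be as flat as $A$, since the rows of Walsh–Hadamard matrices can be approximated in $l_1$, with small relative error, from subspaces of dimension $o(M)$ (see [9]).

**LEMMA 1.** *There is a $\beta\in(0,1)$ such that the following holds for all large $M$. For every subspace $F\subset\mathbf R^M$ of codimension at most $\beta M$ there is an $M\times M$ matrix $W$, with columns in $F$, for which*

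$$\|W\|\le1,\qquad \operatorname{tr}(AW)\ge\beta M,\qquad \max|W_{ix}|\le\frac1K,\quad K:=\frac\alpha2\log M. \tag{7}$$

*Proof.* Take $0<\eta\le\alpha/12$ with $1/\eta$ an integer, and put $\beta:=\alpha\eta^2/32$. Suppose that there is no such $W$. On the matrices with columns in $F$, normed by $\max(\|W\|,K\max|W_{ix}|)$, the functional $W\mapsto\operatorname{tr}(AW)$ then has norm less than $\beta M$. The Hahn–Banach theorem gives

$$A=L+S+Z,\qquad L|_F=0,\qquad K^{-1}\sum|S_{xi}|+\|Z\|_*<\beta M,$$

where $\|Z\|_*$ is the sum of the singular values.

At most $\beta M$ rows and $\beta M$ columns of $S$ have $l_1$ norm greater than $K$. At most $\beta M/\eta$ singular values of $Z$ exceed $\eta$. After transferring these parts to $L$, we have a decomposition $A=L+S+Z$ in which

$$\operatorname{rank}L\le4\beta M/\eta,\qquad \|Z\|\le\eta,$$

and every row and column of $S$ has $l_1$ norm at most $K$.

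For a matrix $B$, let $\bar B:=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$. Put $U:=\sin\bar S$. Since $\bar S$ is symmetric, $\|U\|\le1$. By the power series, every row of $U$ has $l_1$ norm at most $e^K=M^{\alpha/2}$. Therefore

$$|\operatorname{tr}(\bar AU)|\le2M^{1-\alpha/2}. \tag{8}$$

To estimate this trace from below, split $[-1,1]$ into $1/\eta$ intervals of length $2\eta$. In each corresponding spectral subspace of $\bar A$, choose an orthonormal basis with all but at most $\operatorname{rank}\bar L$ of its vectors in $\ker\bar L$. Together these form an orthonormal basis of $\mathbf R^{2M}$ with at most $8\beta M/\eta^2$ vectors outside $\ker\bar L$.

Let $u\in\ker\bar L$ be a basis vector and let $\lambda$ be the midpoint of its interval. Then $|(\bar A-\lambda)u|\le\eta$ and $|(\bar S-\lambda)u|\le2\eta$. For every symmetric $B$ the spectral theorem gives $|(\sin B-\sin\lambda)u|\le|(B-\lambda)u|$. Hence $|(U-\sin\bar A)u|\le3\eta$. For the other basis vectors this quantity is at most $2$. It follows that

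$$|\operatorname{tr}\bar A(U-\sin\bar A)|\le6\eta M+16\beta M/\eta^2\le\alpha M.$$

Since $\lambda\sin\lambda\ge\frac34\lambda^2$ on $[-1,1]$, we also have $\operatorname{tr}(\bar A\sin\bar A)\ge\frac32\alpha M$. Thus $\operatorname{tr}(\bar AU)\ge\alpha M/2$, which contradicts (8) for large $M$. ∎

The next lemma is due to Šidák [12].

**LEMMA 2.** *Let $\tilde z_0,\dots,\tilde z_N$ be jointly normal with mean zero, let $a_i>0$, and let $\mathcal B$ be the event that $|\tilde z_i|\le a_i$ for $1\le i\le N$. Then*

$$P(\mathcal B,\ |\tilde z_0|\le a_0)\ge P(\mathcal B)\,P(|\tilde z_0|\le a_0).$$

By induction, and by integration over $a_0$, this gives

$$P(\mathcal B)\ge\prod_{i=1}^NP(|\tilde z_i|\le a_i),\qquad E(\tilde z_0^2\mid\mathcal B)\le E\tilde z_0^2. \tag{9}$$

We also use Gaussian concentration (see [6]). An $\ell$-Lipschitz function of a standard normal vector exceeds its mean by $a$ with probability at most $\exp(-a^2/(2\ell^2))$.

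Our inputs will have the probability density

$$p(\xi):=\prod_{i=1}^M\frac{315}{256}(1-\xi_i^2)_+^4.$$

For $\xi\in(-1,1)^M$ put $u_i:=1-|\xi_i|$. A direct integration gives $\int u_i^{-4}p<16$. If $|z_i|\le u_i/2$ for all $i$, the inequality of the arithmetic and geometric means gives

$$\frac{p(\xi+z)+p(\xi-z)}2\ge p(\xi)\prod_i\Big(1-\frac{z_i^2}{u_i^2}\Big)^4\ge p(\xi)\exp\Big(-8\sum_i\frac{z_i^2}{u_i^2}\Big). \tag{10}$$

The shifting argument in the next lemma is modeled on the usual proof of the dual Sudakov inequality [6, Chap. 3].

**LEMMA 3.** *There are $\tau,\delta\in(0,1)$ and $q_0\ge3$ with the following property. For an integer $q$ with $q_0\le q\le M/q_0$, put*

$$\Lambda:=\log(M/q),\qquad t:=\tau\sqrt\Lambda,\qquad\theta:=\tau^2q/M,$$

$$\Omega:=\Big\{\xi\in(-1,1)^M:\ \sum_i\log(1+\theta u_i^{-4})\le17\theta M\Big\}.$$

*Let $\Pi$ be an affine subspace of codimension at most $\beta M$, let $a\in\mathbf R^M$, and let*

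$$G:=\{\xi\in\Pi\cap\Omega:\ \|A\xi-a\|_\infty\le\delta t/3\}.$$

*Then, with respect to Lebesgue measure on $\Pi$,*

$$\int_Gp\le e^{-q}\int_\Pi p. \tag{11}$$

*Proof.* Put $\delta:=\beta/16$. The constants $C$ below do not depend on $\tau$ or $q_0$. We shall choose first $\tau\le\alpha/3$ small and then $q_0$ large.

Let $W$ be given by Lemma 1 for the subspace parallel to $\Pi$. Let $\tilde X$ be a uniformly distributed $q$-element subset of $\{1,\dots,M\}$. Let $\tilde\gamma$ have independent standard normal coordinates on $\tilde X$ and zeros elsewhere. The shift

$$\tilde z:=tW\tilde\gamma$$

is parallel to $\Pi$. We consider the event

$$\mathcal V:=\Big\{|\tilde\gamma|\le2\sqrt q,\quad \sum_{x\in\tilde X}\min\big(1,|(AW\tilde\gamma)_x|\big)\ge2\delta q\Big\},$$

which is invariant under $\tilde\gamma\mapsto-\tilde\gamma$. Our first goal is the estimate

$$E\big[p(\xi+\tilde z)\mathbf 1_{\mathcal V}\big]\ge\delta e^{-Ct^2q}p(\xi),\qquad \xi\in\Omega. \tag{12}$$

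Given $\tilde X$, the variance of $\tilde z_i$ is $V_i:=t^2\sum_{x\in\tilde X}W_{ix}^2$. The rows of $W$ have Euclidean norm at most one. Averaging over $\tilde X$ and using (7), we find

$$EV_i\le\Lambda\theta,\qquad EV_i^2\le t^4\Big(\frac{q^2}{M^2}+\frac q{MK^2}\Big)\le\tau^2\theta\Big(\Lambda^2e^{-\Lambda}+\frac4{\alpha^2}\Big)\le\theta.$$

Fix $\xi\in\Omega$ and put

$$Y_1:=\sum_i\log(1+V_i^2u_i^{-4}),\qquad Y_2:=\sum_i\log(1+V_iu_i^{-2}).$$

We have $u_i\le1$, $\Lambda\ge1$, and $\log(1+\lambda y)\le\lambda\log(1+y)$ for $\lambda\ge1$, $y\ge0$. So Jensen's inequality and the definition of $\Omega$ give $EY_1\le17\tau^2q$ and $EY_2\le17t^2q$.

The variable $q^{-1}\sum_{x\in\tilde X}(AW)_{xx}$ is at most $1$ and has mean at least $\beta$. It is therefore at least $\beta/2$ with probability at least $\beta/2$. By Markov's inequality, with probability at least $\beta/4$ the set $\tilde X$ satisfies all three conditions

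$$Y_1\le C\tau^2q,\qquad Y_2\le Ct^2q,\qquad\sum_{x\in\tilde X}(AW)_{xx}\ge\beta q/2. \tag{13}$$

Condition on such a set, and let $\mathcal B$ be the event that $|\tilde z_i|\le u_i/2$ for all $i$. A standard normal variable lies in $[-y,y]$ with probability at least $(1+80y^{-4})^{-1}$. For $y\ge2$ this follows from its fourth moment, and for $y\le2$ the probability is at least $y/10$. Hence (9) yields

$$P(\mathcal B)\ge e^{-CY_1}\ge e^{-C_1\tau^2q},\qquad E\Big(\sum_i\frac{\tilde z_i^2}{u_i^2}\Bigm|\mathcal B\Big)\le\sum_i\min\Big(1,\frac{V_i}{u_i^2}\Big)\le2Y_2.$$

With probability at least $\frac12e^{-C_1\tau^2q}$, therefore,

$$|\tilde z_i|\le u_i/2\ \text{ for all }i,\qquad\sum_i\tilde z_i^2/u_i^2\le Ct^2q. \tag{14}$$

For $x\in\tilde X$, the standard deviation of $(AW\tilde\gamma)_x$ lies between $|(AW)_{xx}|$ and $1$. Consequently $E\min(1,|(AW\tilde\gamma)_x|)\ge\frac12|(AW)_{xx}|$. By (13), the sum in the definition of $\mathcal V$ has mean at least $4\delta q$. This sum is a $\sqrt q$-Lipschitz function of $\tilde\gamma$. Applying Gaussian concentration to it and to $|\tilde\gamma|$, we see that $\mathcal V$ fails with probability at most

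$$e^{-2\delta^2q}+e^{-q/2}\le\tfrac14e^{-C_1\tau^2q},$$

provided that $C_1\tau^2\le\delta^2$ and $q_0$ is large.

Removing the conditioning, we conclude that $\mathcal V$ and (14) hold together with probability at least $\delta e^{-C_1\tau^2q}$. Now (12) follows from (10), the symmetry of $\mathcal V$, and $\tau\le t$.

We integrate (12) over $G$ and substitute $\zeta=\xi+\tilde z$:

$$\delta e^{-Ct^2q}\int_Gp\le\int_\Pi p(\zeta)\,P(\mathcal V,\ \zeta-\tilde z\in G)\,d\zeta. \tag{15}$$

For fixed $\zeta$, consider the non-random set

$$J:=\{x:\ |(A\zeta-a)_x|>2\delta t/3\}.$$

Suppose that $\mathcal V$ holds and $\zeta-\tilde z\in G$. Then $A\zeta-a$ and $A\tilde z$ differ by at most $\delta t/3$ in every coordinate. At least $\delta q$ indices $x\in\tilde X$ have $|(A\tilde z)_x|>\delta t$, and these belong to $J$. On the other hand, $|(A\tilde z)_x|>\delta t/3$ on $J$ and $|A\tilde z|\le2t\sqrt q$, so that $\#J\le36q/\delta^2$.

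The probability in (15) is thus zero unless $\#J\le36q/\delta^2$. In that case it is at most

$$P\big(\#(\tilde X\cap J)\ge\delta q\big)\le2^q(\#J/M)^{\delta q}\le e^{Cq-\delta\Lambda q}.$$

We arrive at

$$\int_Gp\le\delta^{-1}\exp\big(q(C\tau^2\Lambda+C-\delta\Lambda)\big)\int_\Pi p.$$

Since $\Lambda\ge\log q_0$, this implies (11) if $C\tau^2\le\delta/2$ and $q_0$ is large. ∎

*Proof of Theorem 1.* Put

$$C_0:=\max(q_0,2\tau^{-2}),\qquad q:=\lceil C_0j\rceil,\qquad\kappa:=\min\big(\beta,\ (2C_0)^{-2},\ \delta\tau/5\big).$$

Then $M/q\ge\sqrt{M/j}\ge q_0$. So Lemma 3 applies, and $\delta t/3\ge\kappa\sqrt{\log(M/j)}$.

Let the input have density $p$. By Markov's inequality, it lies outside $\Omega$ with probability at most

$$e^{-17\theta M}(1+16\theta)^M\le e^{-\tau^2q}.$$

Fix the seed. We may assume that each question is the scalar product with a unit vector orthogonal to the preceding ones. Indeed, Gram–Schmidt orthogonalization loses no information, and a redundant question can be replaced by the first coordinate functional that is not redundant.

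The inputs with answers $y\in\mathbf R^n$ then form an affine subspace $\Pi(y)$ of codimension $n$, on which the output is constant. By $n$ applications of Fubini's theorem, an integral over $\mathbf R^M$ can be computed by integrating first over $\Pi(y)$ and then over $y$. Hence, by (11), the error is at most $\delta t/3$ with probability no greater than

$$e^{-\tau^2q}+e^{-q}\le2e^{-2j}<e^{-j}.$$

Averaging over the seed and changing the order of integration, we find an input satisfying (4). ∎

**EXAMPLE.** Let $r>1$, and consider the class of series $f(t)=\sum_{i\ge1}c_i\cos it$ with $|c_i|\le i^{-r}$. For algorithms with $n\ge2$ questions, the optimal worst-case expected error in $C[0,2\pi]$ has exact order

$$n^{-r+1/2}\sqrt{\log n}. \tag{16}$$

The upper estimate is the construction of [8, Example 2]. One reads the first $n$ coefficients and those at $n$ random frequencies. The tail bound given there still holds when $\cos it$ is replaced by $i^rc_i\cos it$, because these functions are also bounded by one.

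For the lower estimate, take $M:=\lceil8n/\kappa\rceil$, where $\kappa$ corresponds to $\alpha=1/3$, and put

$$t_x:=\pi(x-\tfrac12)/M,\qquad A_{xi}:=\sqrt{2/M}\cos it_x,\qquad 1\le x,i\le M.$$

The first $M-1$ columns are orthonormal and the last is zero, so (3) holds. For $\xi\in[-1,1]^M$, the function $f(t)=M^{-r}\sum_{i\le M}\xi_i\cos it$ is in the class, and $f(t_x)=M^{-r}\sqrt{M/2}\,(A\xi)_x$. Theorem 1 with $j=1$ gives (16).

## 3

Constants now depend only on $d$ and $k$. As in [8], for a natural number $N$ we partition the sphere into at most $CN^{d-1}$ Borel pieces of diameter at most $1/N$, and $[-1,1]$ into $2N$ equal intervals. Their products are the *clusters of order $N$*. There are $\asymp N^d$ clusters, each of measure at most $CN^{-d}$.

Put $\nu_m:=m^{-k}(1+hm)^{-1}$. If $m\asymp n^{1/d}$, then

$$\nu_m\,m^{-(d+1)/2}\asymp\rho_n. \tag{17}$$

When $hm\le1$ we shall represent $s$ by (5), and when $hm>1$ by

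$$s(t)=\frac{t_+^{k+1}-(t-h)_+^{k+1}}{(k+1)h}. \tag{18}$$

*Proof of Theorem 2, lower estimates.* We extract from $T$ a matrix satisfying (3). Let $\phi_0\ge0$ be a nonzero smooth radial function supported in $D$. Put $\phi:=\Delta^{d+k}\phi_0$, where $\Delta$ is the Laplacian, and normalize so that $\int|\phi|=1$. For $m\ge4$ define

$$\lambda_x(f):=\int\phi(y)f(x+y/m)\,dy,\qquad x\in\Gamma:=m^{-1}\mathbf Z^d\cap\tfrac12D.$$

Then $|\lambda_x(f)|\le\|f\|_\infty$.

Let $\psi(t)$ be the integral of $\phi_0$ over the hyperplane $y_1=t$. It is even, and the corresponding integral of $\phi$ is $\psi^{(2d+2k)}(t)$. For $l\in\{k,k+1\}$, integration by parts shows that the value of $\lambda_x$ on $y\mapsto(v\cdot y+b)_+^l$ is

$$m^{-l}\,\Theta_l\big(m(v\cdot x+b)\big),\qquad\Theta_l:=l!\,\psi^{(2d+2k-l-1)}.$$

Each $\Theta_l$ is smooth, nonzero, and supported in $[-1,1]$. Its Fourier transform has a zero of order at least $d$ at the origin.

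With $a:=hm$, the value of $\lambda_x$ on $y\mapsto s(v\cdot y+b)$ is therefore $\nu_m\Theta(m(v\cdot x+b))$, where

$$\Theta(t):=(1+a)\int_0^1\Theta_k(t-a\tau)\,d\tau=\frac{1+a}{(k+1)a}\big(\Theta_{k+1}(t)-\Theta_{k+1}(t-a)\big). \tag{19}$$

The last expression applies for $a>0$. Using the first expression for $a\le1$ and the second for $a>1$, we see that $\Theta$ is an integral of translates of $\Theta_k$ or $\Theta_{k+1}$ against a measure of total variation at most $4$. In particular, $|\Theta|,|\Theta'|\le C$.

Moreover,

$$|\Theta(t_0)|\ge C^{-1}\quad\text{for some }t_0\in[-1,1]. \tag{20}$$

For $a=0$ this is clear. For $a>0$, (19) gives

$$\Theta_{k+1}(t)=\frac{(k+1)a}{1+a}\sum_{i\ge0}\Theta(t-ia).$$

If $|t|\le1$, there are at most $1+2/a$ nonzero terms, all with arguments in $[-1,1]$. Hence $\max|\Theta_{k+1}|\le2(k+1)\max_{[-1,1]}|\Theta|$, which proves (20).

Let $Q_i$ be the clusters of order $N=N_0m$, where $N_0$ is a large constant integer, and put

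$$B_{xi}:=\int_{Q_i}\Theta\big(m(v\cdot x+b)\big)\,d\mu,\qquad x\in\Gamma.$$

For $c=\sum_i\xi_i\mathbf 1_{Q_i}$ we have $\sup|c|\le\|\xi\|_\infty$ and

$$\lambda_x(Tc)=\nu_m(B\xi)_x. \tag{21}$$

We claim that

$$|B_{xi}|\le Cm^{-d},\qquad\sum_iB_{xi}^2\ge C^{-1}m^{-d-1},\qquad\|B\|\le C_2m^{-(d+1)/2}. \tag{22}$$

The first inequality is immediate. For the second, choose a point $v_0$ in a spherical piece $\Sigma$ and put $b_0:=t_0/m-v_0\cdot x\in[-\frac34,\frac34]$. On the cluster containing $(v_0,b_0)$, the argument of $\Theta$ differs from $t_0$ by at most $2/N_0$. For large $N_0$, by (20), this cluster has $|B_{xi}|\ge\mu_1(\Sigma)/(Cm)$. It remains to note that $\sum_\Sigma\mu_1(\Sigma)^2\ge C^{-1}m^{1-d}$ by the Cauchy–Schwarz inequality.

For the third inequality, let $\eta\in\mathbf R^\Gamma$. Applying the Cauchy–Schwarz inequality on each cluster, we get

$$|B^T\eta|^2\le Cm^{-d}\int_{S^{d-1}}\int_{\mathbf R}\Big|\sum_x\eta_x\Theta\big(m(v\cdot x+b)\big)\Big|^2db\,d\mu_1.$$

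We need to bound the double integral by $Cm^{-1}|\eta|^2$. By Minkowski's inequality and translation invariance in $b$, it suffices to do this with $\Theta_l$ in place of $\Theta$. Plancherel's theorem in $b$ and polar coordinates turn the integral into

$$\frac Cm\int_{\mathbf R^d}\frac{|\hat\Theta_l(|\zeta|)|^2}{|\zeta|^{d-1}}\Big|\sum_x\eta_xe^{\,\mathrm i\zeta\cdot mx}\Big|^2d\zeta.$$

The weight is bounded and rapidly decreasing. The trigonometric sum is $2\pi$-periodic in each variable and has mean square $|\eta|^2$. Summation over the period cubes completes the proof of (22).

Let $A$ be the matrix $C_2^{-1}m^{(d+1)/2}B$, completed by zero rows or columns to a square matrix of order $M\asymp m^d$. Its entries are $O(m^{-(d-1)/2})$. Since $d\ge2$ and $\#\Gamma\asymp m^d$, it satisfies (3) for all large $m$, with $\alpha$ depending only on $d$ and $k$.

Take $m:=\lceil Cn^{1/d}\rceil$, with $C$ so large that (3) holds and $M\ge\max(n/\kappa,en)$. By (21), any algorithm for $T$ gives an algorithm for $A$ with the same number of questions. Its output is

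$$\tilde a_x:=C_2^{-1}m^{(d+1)/2}\nu_m^{-1}\lambda_x(\tilde g),\qquad x\in\Gamma,$$

with zeros in any added coordinates. By Theorem 1 and (17), there is a density with $|c|\le1$ for which

$$P\Big(\|Tc-\tilde g\|_\infty\le C^{-1}\rho_n\sqrt{\log(en/j)}\Big)<e^{-j}.$$

This is the lower estimate of $\mathcal E_{n,j}$. The case $j=1$ implies that of $\mathcal E_n$. ∎

*Proof of Theorem 2, upper estimates.* We use Mathé's Gaussian method [10], and estimate its probability of success by chaining and Lemma 2, as in Talagrand [15].

For bounded $n$ the output $0$ suffices. Otherwise let $\mathcal P\subset L_2(Q)$ consist of the functions that are polynomials in $(v,b)$ of degree at most $k+1$ on each cluster of order $m$. Choose $m\asymp n^{1/d}$ so that $\dim\mathcal P\le n/2$. Write $\pi_{\mathcal P}$ for the orthogonal projection onto $\mathcal P$, and put

$$s_x(v,b):=s(v\cdot x+b),\qquad R_x:=s_x-\pi_{\mathcal P}s_x.$$

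Then for $x,x'\in D$,

$$\|R_x\|_2\le C_3\nu_mm^{-1/2},\qquad\|R_x-R_{x'}\|_2\le C_3\nu_m|x-x'|^{1/2}. \tag{23}$$

By (5) and (18), it is enough to check this for $s(t)=(t-\tau)_+^l$, $l\in\{k,k+1\}$, with $m^{-l}$ in place of $\nu_m$. In that case $s_x$ is a polynomial on each cluster that is not contained in the set $|v\cdot x+b-\tau|\le2/m$. This set has measure at most $4/m$, and $|s_x|\le(2/m)^l$ on it. This proves the first inequality, and also the second when $|x-x'|\ge1/m$.

If $l=0$, the second inequality follows from $\|s_x-s_{x'}\|_2^2\le|x-x'|$. If $l\ge1$, we apply the preceding argument to $\nabla_xs_x=lv(v\cdot x+b-\tau)_+^{l-1}$ and integrate from $x'$ to $x$. This gives $\|R_x-R_{x'}\|_2\le Cm^{1/2-l}|x-x'|$, which suffices when $|x-x'|\le1/m$.

By (23) the set $\{R_x\}$ is compact. Hence there is a nonzero finite dimensional space $H\subset L_2(Q)$ with $\|R_x-\pi_HR_x\|_2\le\rho_n$ for all $x$. Let $n':=\lfloor n/2\rfloor$ and let $\tilde G_1,\dots,\tilde G_{n'}$ be independent standard normal vectors in $H$. The algorithm

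$$\tilde g(x):=\langle c,\pi_{\mathcal P}s_x\rangle+\frac1{n'}\sum_{i=1}^{n'}\langle c,\tilde G_i\rangle\langle\tilde G_i,R_x\rangle \tag{24}$$

asks at most $n$ questions.

Write $\pi_Hc=au$, where $u\in H$ is a unit vector and $0\le a\le\sqrt2$, and put $\tilde y_i:=\langle\tilde G_i,u\rangle$. Then

$$\sum_i\tilde y_i\tilde G_i=|\tilde y|^2u+|\tilde y|\tilde G,$$

where $\tilde G$ is standard normal in $H\cap u^\perp$ and independent of $\tilde y$. Consequently

$$Tc(x)-\tilde g(x)=\langle c,R_x-\pi_HR_x\rangle+a\Big(1-\frac{|\tilde y|^2}{n'}\Big)\langle u,R_x\rangle-\frac{a|\tilde y|}{n'}\langle\tilde G,R_x\rangle.$$

Put

$$\tilde\chi:=\frac{\big||\tilde y|^2-n'\big|}{\sqrt{n'}},\qquad \tilde Z(x):=\frac{\sqrt m\,\langle\tilde G,R_x\rangle}{C_3\nu_m}.$$

These are independent, $E\tilde\chi^2=2$, and by (17) and (23),

$$\|Tc-\tilde g\|_\infty\le C\rho_n(1+\tilde\chi)(1+\|\tilde Z\|_\infty). \tag{25}$$

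The process $\tilde Z$ is continuous, centered, and Gaussian, with $E\tilde Z(x)^2\le1$ and $E(\tilde Z(x)-\tilde Z(x'))^2\le m|x-x'|$.

Let $D_l$ be a maximal $4^{-l}/m$-separated subset of $D$. The variables of level $0$ are the $\tilde Z(x)$ with $x\in D_0$. Those of level $l\ge1$ are the differences $\tilde Z(x)-\tilde Z(x')$ with $x\in D_l$, $x'\in D_{l-1}$, and $|x-x'|\le5\cdot4^{-l}/m$. Level $l$ contains at most $Cn4^{ld}$ variables, each with standard deviation at most $3\cdot2^{-l}$. Every value $\tilde Z(x)$ is a sum of one variable from each level.

Let $\lambda\ge1$. A variable of level $l$ exceeds $3\cdot2^{-l}(\lambda+l)$ in absolute value with probability at most $e^{-(\lambda+l)^2/2}$. The sum of all these probabilities is at most $C_4ne^{-\lambda^2/2}$, where $C_4\ge1$. If none of these events occurs, then $\|\tilde Z\|_\infty\le12\lambda$. The union bound thus gives $E\|\tilde Z\|_\infty\le C\sqrt{\log(en)}$, and (25) gives the estimate of $\mathcal E_n$.

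In place of the union bound we may use the first inequality in (9), which extends to countable families by passing to the limit. Since $1-y\ge e^{-2y}$ for $0\le y\le e^{-1/2}$, it gives

$$P(\|\tilde Z\|_\infty\le12\lambda)\ge\exp\big(-2C_4ne^{-\lambda^2/2}\big).$$

For $\lambda^2=2\log(4C_4en/j)$ the right side is at least $e^{-j/2}$. Also $P(\tilde\chi\le3)\ge7/9\ge e^{-j/2}$. By independence and (25), the error is at most $C\rho_n\sqrt{\log(en/j)}$ with probability at least $e^{-j}$. ∎

*Remarks.* (1) Makovoz's construction can be carried out with $O(n)$ questions. For $s=\sigma$ we have $T1=1$, so we may replace $c$ by $(c+2)/3\in[\frac13,1]$. The construction needs the integral of this density over each cluster and one point drawn from its normalized restriction to the cluster. Rejection sampling finds each point with at most three evaluations on average, and the total exceeds $Cn$ only with exponentially small probability. By his tail estimate [8, (30)] and Theorem 2, his algorithm has optimal order of expected error.

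(2) For $h=0$, Theorem 2 remains true if the output must be a network with $n$ neurons. By [7, 13] and the precompactness of $\{Tc:|c|\le1\}$, a finite family of such networks approximates this class within $C\rho_n$. We replace (24) by the nearest member of the family. In particular, for $s=\sigma$ and $d\ge2$, the number of questions needed to guarantee an $n$-neuron network with expected error $O(n^{-1/2-1/(2d)})$ has exact order

$$n(\log n)^{d/(d+1)}.$$

(3) The algorithm (24) is linear, non-adaptive, and independent of $j$. So neither adaptivity nor nonlinear processing of the answers improves the orders in (6).

(4) The assumption $d\ge2$ is necessary. For $d=1$ and $s=\sigma$ the functions $Tc$ are uniformly Lipschitz, and $n$ of their values determine them within $C/n$.
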